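# A Square-Root Bound for Policy Simulation in Supply Chain RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulating a fulfillment policy along one sample path takes a long chain of expensive policy evaluations. Farias, Gijsbrechts, Khojandi, Peng and Zheng parallelize this task with the Picard iteration, and prove convergence within $Q+1$ iterations when $Q$ of the $J$ nodes run out of capacity. We show that their bound is attained, and then give a deterministic algorithm that beats it. Under the same assumptions and with the same number $M$ of processes, the *Shortlist Iteration* computes the exact trajectory in the policy-evaluation time of $O(\sqrt{Q+1}\,\log (2J)\log\log (Q+4))$ Picard iterations. Its speedup over sequential simulation is at least $\sqrt M$, up to logarithms, on every instance. It is of order $M$ when the horizon is long relative to the demand for any one product. These guarantees extend to orders of bounded quantity. Once two-unit orders are allowed, no randomized algorithm can improve either square root.

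## 1. Introduction

In *Fulfillment Optimization* (FO), a policy routes each of $T$ orders to one of $J$ nodes, subject to inventory and capacity constraints. Training or back-testing a policy requires simulating it over a very long horizon. The transitions are trivial, but the policy may be a neural network, and each evaluation needs the state left by the previous one. The relevant cost is therefore the number of successive *batches* of policy evaluations, where $M$ processes can perform $M$ evaluations per batch.

Farias et al. [1] gave a provable speedup for this problem. Their Picard iteration divides the products among the processes. Each process evaluates the policy on its own orders and takes the remaining actions from a cache, which is refreshed after every iteration. One iteration costs $B$ batches, where $B$ is the largest number of orders held by a process. Their main result [1, Theorem 3.2] is that, under three regularity conditions, $Q+1$ iterations suffice. To our knowledge, $(Q+1)B$ batches remains the best known guarantee for exact simulation in this model.

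### 1.1. Picard Iteration Falls Short

A sharper analysis cannot remove the factor $Q+1$. If all orders rank the nodes alike, each iteration may discover only one more exhausted node, and there may be no speedup at all (Proposition 4.1). The guarantee also degrades under heavy-tailed demand, since $B$ is at least the number of orders for the most popular product.

Both problems come from caching a single action, which can become useless after one change of state. Suppose instead that we knew the $h$ best options of an order. These would determine its action until all $h$ had disappeared. We show that such a list can be extracted from a black-box policy in polylogarithmically many steps of $O(h)$ parallel evaluations. Balancing the cost of a list against its lifetime gives a square root.

### 1.2. This paper: the Shortlist Iteration

Let $L$ be the largest number of orders for one product, so that $B\ge\max\{L,T/M\}$. The notation $\tilde O$ hides logarithmic factors.

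*Provable speedup:* Under the assumptions of [1], the Shortlist Iteration uses
$$\tilde O\left(\frac TM+\sqrt{\frac TM\cdot\min\{T,(Q+1)L\}}\right)$$
batches. This is at most the cost of $O(\sqrt{Q+1}\,\log(2J)\log\log(Q+4))$ Picard iterations, a number independent of the horizon. Our bound never exceeds $(Q+1)B$ by more than a constant factor.

*Speedup for arbitrary demand:* The same bound is $\tilde O(T/\sqrt M)$ for every network and every demand sequence, even if all orders are for one product.

*Optimality:* The upper bound allows orders of any bounded quantity. With quantities in $\{1,2\}$, we construct instances on which every randomized algorithm needs $\Omega(\sqrt Q\,B)=\Omega(T/\sqrt M)$ batches. We do not prove a matching lower bound for purely single-unit orders, the case treated in [1].

### 1.3. Related literature

*Parallel policy simulation:* The closest work is [1], whose model, assumptions and cost measure we adopt. Its implementation processes the horizon in chunks, without analyzing the benefit. Heymann [2] approximately simulates budgeted auctions under random arrival order by freezing the set of active campaigns, with one round per exhausted budget. Our drafting step similarly freezes the set of open nodes. General fixed-point methods for parallelizing sequential models are compared in [3].

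*Parallel greedy algorithms:* Working on a prefix of a sequential order is a standard device [4], and square-root trade-offs in oracle models appear in [5]. Our count of passes within an epoch is the usual greedy scheduling argument [6]. Parallel algorithms for stable matching [7] and round-robin allocation [8] take the preferences as explicit input. Here, obtaining the preferences is the cost.

*Choice theory and lower bounds:* Lemma 3.3 is a discrete form of the Mishra–Quadir characterization of monotone non-bossy allocation rules [9]. We include a proof. Our lower bound embeds pointer chasing, a standard hard problem for parallel queries (see, e.g., [10]), in an FO instance.

## 2. Model and algorithm

A state $s=(x,c)$ consists of nonnegative integers: the stock $x_{i,j}$ of product $i$ at node $j$, and the remaining capacity $c_j$ of node $j$. A node is *open* if $c_j>0$ and *closed* otherwise.

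An order $\omega$ requests $d(\omega)\in\{1,\dots,D\}$ units of product $i(\omega)$. Sending it to node $j$ is feasible if $j$ is open and $x_{i(\omega),j}\ge d(\omega)$. Doing so lowers that stock by $d(\omega)$ and lowers $c_j$ by one. The action $0$ rejects the order and is always feasible. The model of [1] is the case $D=1$. Implied constants depend only on $D$, and logarithms are in base 2.

A policy $\pi(s,\omega)$ returns a feasible action. Given $s_1$ and $\omega_1,\dots,\omega_T$, we must output the actions $a^{\rm seq}_t=\pi(s_t,\omega_t)$ along the sequential trajectory $s_t=(x_t,c_t)$. As in [1], $Q=|\{j:c_{T,j}=0\}|$. We assume $M\le T$. A batch evaluates $\pi$ on at most $M$ state–order pairs of our choice.

**Ranked policies:** A *slot* is a pair $(j,\ell)$ of a node and a stock level $\ell\ge1$. The *current slots* of product $i$ in state $(x,c)$ are
$$Z=\{(j,x_{i,j}): c_j>0,\ x_{i,j}\ge1\}.$$
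We call $\pi$ *ranked* if every order has a set of *acceptable* slots, with a strict total order on it, such that:

- If $(j,\ell)$ is acceptable, then $(j,\ell+1)$ is acceptable and ranks higher.
- The policy returns the node of the highest acceptable current slot, or $0$ if there is none.

Section 3.2 shows that every policy covered by [1] is ranked.

The ranking is unknown, but one evaluation finds the highest acceptable slot of any finite set $S$, or shows that there is none. To do this, open every node and set its stock to its highest level in $S$, or to zero if it does not appear. In particular, one evaluation compares two acceptable slots.

**Shortlists and lookups:** Fix an integer $h\ge1$, and put $K=Dh$ and $w=\lceil M/h\rceil$. For a stock vector $y$ of one product and capacities $c$, define
$$S(y,c)=\{(j,\ell):\ \ell\ge1,\ \ y_j-D\min\{c_j,L,h\}<\ell\le y_j\}.$$
This set has at most $JK$ slots. The *shortlist* of an order for a set $S$ consists of its $K$ highest acceptable slots in $S$, in order. If there are fewer than $K$, it consists of all of them.

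A *lookup* at a state with current slots $Z$ applies the first rule that fits:

1. If $Z\not\subseteq S$, fail.
2. If the shortlist meets $Z$, return the node of its first slot in $Z$.
3. If the shortlist has fewer than $K$ slots, return $0$.
4. Otherwise, fail.

The algorithm keeps the first uncommitted time $\tau$, the true state $(x,c)=s_\tau$, and a speculative stock vector $y_i$ for each product.

```
Algorithm 1: The Shortlist Iteration with parameter h

1  τ ← 1;  (x,c) ← s_1;  y ← x;  mark all orders undrafted
2  while τ ≤ T:                                           ▷ one pass
3     call the first h undrafted orders t ≥ τ of each product eligible;
      W ← the w earliest eligible orders (all of them, if fewer)
4     parfor t ∈ W, with product i:                       ▷ evaluate π
         compute and cache the shortlist of t for S(y_i, c)
5     parfor each product i:                              ▷ draft
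         from stock y_i and a private copy of c, simulate the orders
         of i in W in time order, using lookups;
         mark them drafted;  y_i ← the resulting stock
6     while τ ≤ T, τ is drafted, and its lookup at (x,c) succeeds:
         output that action;  update (x,c);  τ ← τ+1      ▷ commit
7     if a node closed in line 6:
         mark all orders t ≥ τ undrafted;  y ← x
```

**Correctness:** A shortlist is an initial segment of the ranking of the acceptable slots in $S$. A successful lookup therefore returns the policy's action, and by induction every committed action is sequentially correct. Appendix A.1 shows that the lookups in line 5 never fail and bounds the number of passes. This gives the following.

**Proposition 2.1.** *For a ranked policy and any $h\ge1$, Algorithm 1 terminates and returns $\{a_t^{\rm seq}\}$.*

**Speedup and batching:** Only line 4 evaluates the policy. Its cost is governed by
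$$\lambda(k)=\min\{k,\ \log(2J)\log\log(4k)+\log(2k)\}.$$

**Lemma 2.2.** *For a ranked policy, the shortlist for a set of at most $JK$ slots can be computed deterministically in $O(\lambda(K))$ steps, each consisting of at most $K$ parallel evaluations. For $K=1$, one evaluation suffices.*

The proof is in Appendix A.2. If $h\le2M$, then $wK\le3DM$, so a pass costs $O(\lambda(h))$ batches.

As in [1], we charge only for policy evaluations. The remaining work is polynomial, and a lookup takes $O(J+K)$ elementary operations. Unlike the Picard iteration, Algorithm 1 reassigns processes and shares their results between batches.

## 3. Shortlist Iteration for Fulfillment Optimization

We first state the main result informally.

**Theorem 3.1 (Informal).** *Under the regularity conditions of [1], the Shortlist Iteration simulates the FO problem exactly at the cost of $\tilde O(\sqrt J)$ Picard iterations.*

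**Speedup:** With balanced partitions, $B\approx T/M$. The guaranteed speedup over sequential simulation then rises from $M/J$ to $M/\sqrt J$, up to logarithms in $J$.

### 3.1. Proof of special case

Suppose that $D=L=1$ and that the policy is ranked. This covers the special case of [1, Section 3.1], a greedy policy with ample stock, because each order may then be treated as its own product.

Consider a pass that starts with no uncommitted order drafted. Then $W$ consists of the next $w$ orders, or of all remaining orders. Each receives a list of its $h$ favorite open nodes. Its stock cannot change before it is served, so its lookup fails only if all $h$ listed nodes have closed during this pass.

Hence the pass either commits all of $W$ or closes at least $h$ nodes. In both cases the next pass again starts with no uncommitted order drafted. The number of passes is at most
$$\lceil T/w\rceil+Q/h\ \le\ 1+Th/M+Q/h .$$
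Taking $h=\lceil\sqrt{\min\{T,Q+1\}\,M/T}\,\rceil$ gives $O\big(T/M+\sqrt{(Q+1)T/M}\big)$ passes, where we use that at most $T$ nodes close along the trajectory. Since $1\le T/M\le B$, this is $O(\sqrt{Q+1}\,B)$. Lemma 2.2 bounds the cost of each pass. ∎

### 3.2. The general setting

We now allow arbitrary demand and inventory-dependent policies. The following are the three conditions of [1]. In each, $i=i(\omega)$, and a decision may be a node or $0$.

**Assumption 1 (Inventory Independence).** The decision depends on $x$ only through the stock vector $x_i$.

**Assumption 2 (Consistency).** If the decision is $a$, and we change only $x_{i,k}$ and $c_k$ for one node $k\ne a$, then the new decision is $a$ or $k$.

**Assumption 3 (Monotonicity).** The decision is unchanged when a unit of product $i$ is added at the chosen node. It is also unchanged when a unit of capacity is added at any open node.

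Since $Q$ is not known in advance, we run Algorithm 1 with $h=1,2,4,\dots$, abandoning a run if it has not finished within $4Th/M$ passes. We call this the Shortlist Iteration *with doubling*.

**Theorem 3.2.** *Let $\pi$ satisfy Assumptions 1–3. Put $P=\min\{T,(Q+1)L\}$ and $h^*=\lceil\sqrt{PM/T}\,\rceil$. The Shortlist Iteration with doubling returns $\{a_t^{\rm seq}\}$ using*
$$O\left(\Big(\frac TM+\sqrt{\frac{PT}{M}}\Big)\lambda(h^*)\right)$$
*batches. In particular, the number of batches satisfies each of the following bounds:*

1. $O\big(\sqrt{Q+1}\,\log(2J)\log\log(Q+4)\big)\cdot B$, *for every partition of the products among the processes;*
2. $O\big(T/M+(Q+1)L\big)$;
3. $O\big(\lambda(M)\,T/\sqrt M\big)$.

The first step of the proof connects the assumptions to Section 2.

**Lemma 3.3.** *Every policy satisfying Assumptions 1–3 is ranked.*

The general case also has to deal with orders of the same product, which interact even when no node closes. When $h\ge L$, a shortlist survives about $h/L$ closures. When $h<L$, drafting lets each product advance $h$ orders per pass between closures. Either way, the serial part of the computation shrinks from $(Q+1)L$ to about $(Q+1)L/h$. The proofs are in Appendices A.1 and A.3.

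Bound 2 gives the full speedup $\Omega(M)$ whenever $T\ge M(Q+1)L$. For $D=h=1$, the proof gives at most $T/M+(Q+1)L$ batches, with no hidden constant. For example, the benchmark in [1] has $T=3\cdot10^6$, $M=10^4$ and $J=30$. If no product has more than 20 orders, we guarantee 920 batches, whereas $(J+1)B\ge9300$. Bound 1, in contrast, is an asymptotic statement, and we have not optimized its constant.

## 4. Lower Bounds for Fulfillment Optimization

### 4.1. The Picard bound is attained

**Proposition 4.1.** *For all $J,B\ge1$, there is an instance with single-unit orders, a greedy policy and $Q=J$ on which the Picard iteration needs $Q+1$ iterations, and hence $T$ batches.*

*Proof.* Give every node capacity $B$ and ample stock. There are $M=J+1$ products, one per process, each with $B$ consecutive orders. The policy chooses the open node of least index. Recall that the Picard cache starts with every action equal to $0$, and that a process replaces an infeasible cached action by $0$.

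We claim that after iteration $k\le J$, the cache sends all orders of product $i$ to node $\min\{i,k\}$. This is clear for $k=1$. In iteration $k+1\le J$, the cached actions preceding product $i$ exhaust exactly the nodes $1,\dots,\min\{i-1,k\}$. Process $i$ therefore chooses node $\min\{i,k+1\}$, proving the claim.

The sequential trajectory rejects product $J+1$, so the cache is still wrong after $J$ iterations. ∎

On these instances, Theorem 3.2 gives $\tilde O(T/\sqrt J)$ batches.

### 4.2. The square root is optimal with two-unit orders

In the next result, the algorithm knows the initial state and all the orders, and has unlimited computing power. It accesses the policy only through evaluations, which it may make at any states.

**Theorem 4.2.** *Let $n\ge16$ be a multiple of 8, let $M=n^2$, and let $N\ge n$. There are an FO instance with*
$$D=2,\qquad L=14n,\qquad T=14nN,\qquad J=N+11n+1,$$
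*and a family of policies, each satisfying Assumptions 1–3 and having $Q=N$, with the following property. Any randomized algorithm that uses at most $R$ batches, and is correct with probability at least $1/2$ on each policy in the family, has*
$$R\ge N/484=\Omega(T/\sqrt M).$$
*For $N=M$, assigning one product to each process gives $B=T/M$, and then $J\le2Q$ and $R=\Omega(\sqrt Q\,B)$.*

Thus bounds 1 and 3 of Theorem 3.2 are optimal up to logarithms for every $D\ge2$.

In the construction, each product reads a number from the remaining capacity of one node. It applies a hidden permutation and writes the result into the capacity of the next node. This takes $O(n)$ orders, while learning the permutation in advance takes about $n^2$ evaluations. The proof is in Appendix B.

## 5. Future Work

**Single-unit orders:** Theorem 4.2 uses two-unit orders to copy a bit of information. Whether the exponent $1/2$ can be lowered for $D=1$ remains open.

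**Communication:** The Picard iteration synchronizes only once per iteration. It would be useful to determine the best trade-off between batches and synchronizations, and to measure the cost of our bookkeeping on a GPU.

**Capacity-dependent policies:** Assumption 3 lets a policy see only which nodes are open. Extending the analysis to prices that vary with remaining capacity would cover more learned policies.

## A. Proofs of the upper bounds

### A.1. Proof of Theorem 3.2

The theorem rests on the following count, which also completes the proof of Proposition 2.1.

**Lemma A.1.** *For a ranked policy, the lookups in line 5 of Algorithm 1 always succeed. The number of passes is at most:*

- *(a) $T/w+(Q+1)\lceil L/h\rceil$, for every $h$;*
- *(b) $\lceil T/w\rceil+2QL/h$, if $h\ge L$;*
- *(c) $\lceil T/w\rceil$, if $w\le h$.*

**Proof of Theorem 3.2.** By Lemma 3.3, the policy is ranked. Use (a) when $h<L$ and (b) otherwise. Since $w\ge M/h$, every run needs at most
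$$1+\frac{Th}{M}+\frac{2(Q+1)L}{h}\tag{1}$$
passes.

Suppose that $h\ge h^*$, and recall that $T\ge M$.

- If $P=(Q+1)L$, then $P/h\le Th/M$, so (1) is at most $4Th/M$.
- If $P=T$, then $h\ge\sqrt M$ and so $w\le h$. Part (c) gives at most $2Th/M$ passes.

Doubling therefore stops at some $h<2h^*\le2M$. The total number of passes over all runs is at most
$$16\,\frac{Th^*}{M}\le16\Big(\frac TM+\sqrt{\frac{PT}{M}}\Big).$$
By Lemma 2.2, each pass costs $O(\lambda(h^*))$ batches. The total is $O\big((T/M)\,h^*\lambda(h^*)\big)$, which proves the main bound.

Bound 2 follows from $\lambda(h^*)\le h^*$ and $(h^*)^2\le2+2PM/T$. Bound 3 follows from $h^*\le\lceil\sqrt M\,\rceil$.

For bound 1, put $q=Q+1$ and $\beta=BM/T\ge1$. Since $L\le B$, we have $h^*\le2\sqrt{q\beta}$. Since $q\le2J$, it follows that
$$\lambda(h^*)=O\big(\log(2J)\,\log\log(Q+4)\,\log(2\beta)\big).$$
Also $(T/M)h^*\le2B\sqrt{q/\beta}$. Multiplying these estimates proves bound 1, because $\log(2\beta)/\sqrt\beta$ is bounded for $\beta\ge1$. ∎

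#### A.1.1. Proof of Lemma A.1

We first determine how long a shortlist remains usable.

**Lemma A.2.** *Let an order for product $i$ have a shortlist for $S=S(y,c)$. Starting from stock $y$ of product $i$ and capacities $c$, apply feasible actions to $\nu$ orders, fewer than $L$ of which are for product $i$. Let $(y',c')$ be the result, and let $C$ be the set of nodes that close along the way. The lookup at $(y',c')$ succeeds if either*
$$\text{(i) }\ \nu<h\qquad\text{or}\qquad\text{(ii) }\ (|C|+1)L\le h.$$

*Proof.* Let $r_j$ be the number of these orders that are for product $i$ and are sent to $j$. In both cases, $\sum_jr_j<\min\{L,h\}$. If $j$ is still open, then also $r_j<c_j$, so
$$y_j\ \ge\ y'_j\ \ge\ y_j-Dr_j\ >\ y_j-D\min\{c_j,L,h\}.$$
Thus all current slots belong to $S$.

Call $(j,\ell)\in S$ *dead* if $j\in C$ or $\ell>y'_j$. The number of dead slots is at most
$$D\Big(\sum_{j\notin C}r_j+\sum_{j\in C}\min\{c_j,L\}\Big).$$
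In case (i), each $j\in C$ received exactly $c_j$ orders, so the bracket is at most $\nu<h$. In case (ii), it is at most $L-1+|C|L<h$. Hence fewer than $K$ slots are dead.

If the shortlist has fewer than $K$ entries, the lookup succeeds by definition. Otherwise it contains a slot $(j,\ell)$ that is not dead. Then $j$ is still open and $y'_j\ge\ell$. The current slot $(j,y'_j)$ lies in $S$, is acceptable, and ranks at least as high as $(j,\ell)$. It is therefore on the shortlist, and the lookup succeeds. ∎

In line 5, fewer than $\min\{L,h\}$ orders precede any given order in its private simulation. Lemma A.2(i) shows that these lookups always succeed.

An *epoch* is a maximal interval of times $t\in[T]$ on which $s_t$ has the same set of open nodes. There are at most $Q+1$ epochs. Fix an epoch $E$, and consider the consecutive passes that start with $\tau\in E$, if there are any. The first starts with $y=x$ and no uncommitted order drafted, by line 1 or line 7. No reset occurs between these passes, because a closure moves $\tau$ out of $E$.

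**Claim.** *If an order $t\in E$ is drafted in one of these passes, then its draft action is $a_t^{\rm seq}$, and its lookup succeeds at $s_t$.*

We use induction on $t$. Let $i$ be the product of $t$, and let $\tau$ be the starting time of the pass that drafts $t$. The orders of product $i$ are drafted in time order without gaps. Those drafted before $t$ since the last reset lie in $E$, so their draft actions are correct by induction. The private stock on reaching $t$ is therefore $x_{t,i}$.

The private capacities arise from $c_\tau$ by applying some of the true actions at times in $[\tau,t)$. They thus lie between $c_t$ and $c_\tau$, and these two vectors have the same open nodes. So the private state and $s_t$ have the same current slots. A lookup depends on the state only through those slots, and it succeeded in the private state. This proves the claim.

*Part (a).* At the start of one of these passes, let $U$ be the set of undrafted, uncommitted orders in $E$. We have $\tau\in U$. This is clear for the first pass, and for later passes the claim shows that line 6 cannot have stopped at a drafted order of $E$.

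All eligible orders outside $U$ come after those in $U$. Hence one of the following holds:

- $W$ consists of $w$ orders of $U$. This happens at most $|E|/w$ times.
- $W$ contains every eligible order of $U$. Then the largest number of orders that one product has in $U$ falls by $h$, or to zero. This happens at most $\lceil L/h\rceil$ times.

Summing over the epochs proves (a).

*Parts (b) and (c).* Suppose that $h\ge L$ or $w\le h$. We show by induction that every pass starts with $y=x$ and no uncommitted order drafted. In such a pass,
$$W=\{\tau,\dots,\min\{\tau+w-1,T\}\},$$
and every shortlist is built from the true state $s_\tau$.

If $w\le h$, Lemma A.2(i) shows that all of $W$ is committed. If $h\ge L$, Lemma A.2(ii) shows that all of $W$ is committed unless at least $\lfloor h/L\rfloor\ge1$ nodes close first.

If some node closes, line 7 restores the induction hypothesis. If none does, all of $W$ is committed and lies in one epoch, so the claim gives $y=x$. This completes the induction.

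At most $\lceil T/w\rceil$ passes commit all of $W$. In case (c) there are no other passes. In case (b) there are at most $Q/\lfloor h/L\rfloor\le2QL/h$ others. ∎

### A.2. Proof of Lemma 2.2

Repeatedly finding and removing the highest acceptable slot takes at most $K$ steps of one evaluation each. This gives the first term in $\lambda(K)$.

For the second term, we use two deterministic results about $k$ totally ordered items, with $k$ comparisons allowed per round:

- The item of any given rank can be selected in $O(\log\log(4k))$ rounds [11].
- The items can be sorted in $O(\log(2k))$ rounds [12].

Partition $S$ into at most $K$ blocks of size at most $J$. Repeat the following stage $\lceil\log(2J)\rceil$ times.

1. Split every block into two nearly equal pieces, leaving singletons whole.
2. Find the highest acceptable slot of each piece, called its *leader*. Discard pieces with no acceptable slot.
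3. If more than $K$ pieces remain, select the $K$-th highest leader and compare the other leaders with it. Keep the $K$ pieces with the highest leaders.

The surviving pieces are the blocks of the next stage. Every acceptable slot discarded in step 3 ranks below $K$ distinct leaders, so no slot of the shortlist is ever discarded.

A stage involves at most $2K$ pieces and takes $O(\log\log(4K))$ steps of $K$ evaluations. After the last stage, at most $K$ acceptable singletons remain, and they include the whole shortlist. Sorting them takes $O(\log(2K))$ further steps. ∎

### A.3. Proof of Lemma 3.3

Fix an order for product $i$. For $z\in\mathbb Z_{\ge0}^J$, let $g(z)$ be the decision when $x_i=z$ and every capacity equals one. This is well defined by Assumption 1.

*Reduction to $g$.* At any state $(x,c)$, the decision is $g(z)$ with $z_j=x_{i,j}\mathbf 1\{c_j>0\}$. Indeed, Assumption 3 lets us replace each positive capacity by one. At a closed node $k$, replace the stock and capacity by $0$ and $1$ respectively. The node is infeasible both before and after, so Assumption 2 leaves the decision unchanged.

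*Lowering an unchosen coordinate preserves the decision.* Suppose $g(z)=a$, and lower $z_k$ for some $k\ne a$. By Assumption 2, the new decision is $a$ or $k$. If it were $k$, raising $z_k$ back would give $g(z)=k$ by Assumption 3, a contradiction.

*Construction of the ranking.* For a finite set $S$ of slots, let $z(S)_j$ be the highest level of node $j$ in $S$, or zero if there is none. Define
$$b(S)=\begin{cases}(j,z(S)_j)&\text{if } g(z(S))=j\ne0,\\ \bot&\text{if } g(z(S))=0.\end{cases}$$
The previous paragraph gives
$$S'\subseteq S\ \text{ and }\ b(S)\in S'\cup\{\bot\}\quad\Longrightarrow\quad b(S')=b(S).\tag{2}$$

Call a slot $u$ acceptable if $b(\{u\})=u$. Applying (2) to singletons shows that $b(S)=\bot$ exactly when $S$ has no acceptable slot, and that $b(S)$ is acceptable otherwise.

For distinct acceptable slots, write $u\succ v$ if $b(\{u,v\})=u$. Exactly one of $u\succ v$ and $v\succ u$ holds. Applying (2) to pairs shows that $b(S)$ beats every other acceptable slot of $S$. In particular, no three slots form a cycle, so $\succ$ is a strict total order.

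If $(j,\ell)$ is acceptable, then so is $(j,\ell+1)$ by Assumption 3, and it ranks higher by the definition of $b$. Finally, if $Z$ is the set of current slots, the decision is $g(z(Z))$. This is the node of the highest acceptable slot of $Z$, or $0$ if there is none. ∎

## B. Proof of Theorem 4.2

### B.1. The instance

There are $N$ products and three kinds of nodes.

| Nodes | Stock of each product | Capacity |
|---|---|---|
| Work nodes $\mathsf a_p,\mathsf b_p$, for $1\le p\le4n$ | $4$ | $T+1$ |
| Flag nodes $\mathsf f_p$, for $1\le p\le3n$ | $4$ | $T+1$ |
| Link nodes $\mathsf v_1,\dots,\mathsf v_{N+1}$ | $8n$ | $2n$ for $\mathsf v_1$, and $3n-1$ for the others |

The policy gives each order a list of distinct nodes and a threshold. A node *qualifies* if it is open and its stock of the product is at least the threshold. The order goes to the first qualifying node on its list, or to $0$ if there is none. Changing the state of one node affects only whether that node qualifies, so Assumptions 1–3 hold.

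The family is indexed by permutations $\sigma_1,\dots,\sigma_N$ of $\{0,\dots,n-1\}$. Write $\Lambda$ for the list $\mathsf a_1,\mathsf b_1,\dots,\mathsf a_{4n},\mathsf b_{4n}$. The products arrive one after another, and product $i$ has the following $14n$ orders.

1. First come $2n$ *loaders*. Each has quantity 2, threshold 4, and list $\mathsf v_i$ followed by $\Lambda$.

2. For $u=1,\dots,3n$, there is a *marker* $u$ of quantity 1, followed by a *sweeper* of quantity 2. Both have threshold 4. The sweeper has list $\Lambda$. The marker has list $\Lambda$ with $\mathsf a_p$ and $\mathsf b_p$ exchanged at every $p$ such that
$$0\le p-u<n\quad\text{and}\quad p=n+2\sigma_i(p-u).\tag{3}$$

3. For $p=1,\dots,3n$, there is a *relay* followed by an *emitter*. The relay has quantity 2, threshold 3, and list $\mathsf b_p,\mathsf f_{p-1},\mathsf f_p$, with $\mathsf f_0$ omitted. The emitter has quantity 1, threshold 4, and list $\mathsf f_p,\mathsf v_{i+1}$.

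The description of an order gives only its product, quantity and role. It does not depend on the permutations.

Define $\theta_1=0$ and $\theta_{i+1}=\sigma_i(\theta_i)$. A *test* $(i,\theta,\eta)$ asks whether $\sigma_i(\theta)=\eta$. We use two lemmas.

**Lemma B.1.** *For $1\le i\le N+1$, node $\mathsf v_i$ has capacity $2n-2\theta_i$ after the first $i-1$ products are served. The nodes that close are exactly $\mathsf v_1,\dots,\mathsf v_N$.*

**Lemma B.2.** *Let the $\sigma_i$ be independent and uniform. An algorithm making $R$ batches of at most $M$ tests identifies $\theta_{N+1}$ with probability at most*
$$\frac RN\Big(1+\frac{120M}{n^2}\Big)+\frac4n .$$

**Proof of Theorem 4.2.** Only evaluations of markers depend on the permutations. Consider marker $u$ of product $i$ at an arbitrary state. If no work node qualifies, the answer is $0$. Otherwise, let $p$ be the first position at which $\mathsf a_p$ or $\mathsf b_p$ qualifies. The answer is determined by the state and by whether (3) holds at $p$. So each evaluation can be simulated with at most one test.

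By Lemma B.1, $Q=N$ and the trajectory determines $\theta_{N+1}$. Lemma B.2 with $M=n^2$ and $n\ge16$ gives $1/2\le121R/N+1/4$. Hence $R\ge N/484$.

Finally, $T/\sqrt M=14N$. When $N=M$, we have $B=14n$, so $\sqrt Q\,B=14N$, and $J=n^2+11n+1\le2Q$. ∎

### B.2. Proof of Lemma B.1

The capacity formula holds for $i=1$. Assume it for some $i\le N$, and follow the orders of product $i$. Its stock at the link nodes always stays above the thresholds.

The first $2n-2\theta_i$ loaders go to $\mathsf v_i$ and close it. The other $2\theta_i$ lower $\mathsf a_p$ and $\mathsf b_p$ to stock 2 for all $p\le\theta_i$.

By induction on $u$, marker $u$ and its sweeper then use the two nodes at position $\theta_i+u$. The marker leaves its node with stock 3, and the sweeper leaves the other with stock 2. By (3), a marker chooses $\mathsf b_p$ exactly at
$$p^*=n+2\theta_{i+1}.$$
This position is reached, since $1\le p^*-\theta_i\le3n$. Also $p^*\le3n$. Among $\mathsf b_1,\dots,\mathsf b_{3n}$, the node $\mathsf b_{p^*}$ now has stock 3 and all the others have stock 2.

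By induction on $p$, the relays and emitters behave as follows.

- For $p<p^*$, the relay uses $\mathsf f_p$ and leaves it with stock 2. The emitter therefore uses $\mathsf v_{i+1}$.
- For $p=p^*$, the relay uses $\mathsf b_{p^*}$. The emitter uses $\mathsf f_{p^*}$ and leaves it with stock 3.
- For $p>p^*$, the relay uses $\mathsf f_{p-1}$. The emitter uses $\mathsf f_p$ and leaves it with stock 3.

Thus $\mathsf v_{i+1}$ receives $p^*-1$ orders. It stays open throughout, and ends with capacity
$$3n-1-(p^*-1)=2n-2\theta_{i+1}\ge2.$$
This completes the induction. The work nodes, the flag nodes and $\mathsf v_{N+1}$ never close. ∎

### B.3. Proof of Lemma B.2

By fixing its random bits, we may assume that the algorithm is deterministic. After each batch, we give it extra information. A pair $(\theta,\sigma_i(\theta))$ of *stage* $i$ is *exposed*, and told to the algorithm, once one of the following holds:

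- **(E1)** The pair has been tested.
- **(E2)** At least $n/8$ tests of stage $i$ lie in its row $\theta$, or at least $n/8$ lie in its column $\sigma_i(\theta)$.
- **(E3)** At least $n/2$ pairs of stage $i$ have been exposed by (E1) or (E2).

We may assume that the algorithm never tests in the row or column of an exposed pair, since it already knows the answer.

*The conditional distribution.* Fix the history at the start of a batch. By induction on the batches, a tuple of permutations produces this history exactly when it contains all exposed pairs and avoids all pairs that tested negative. So the $\sigma_i$ are conditionally independent, and each is uniform subject to its own constraints.

We claim that, for every pair $(\theta,\eta)$ of stage $i$ that is not exposed,
$$\Pr[\sigma_i(\theta)=\eta\mid\text{history}]\le4/n.\tag{4}$$
Assume the probability is positive, so that row $\theta$ and column $\eta$ contain no exposed pair. By (E3), more than $n/2$ rows contain no exposed pair. By (E2), row $\theta$ and column $\eta$ each contain fewer than $n/8$ negative tests.

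Take a consistent permutation $\sigma$ with $\sigma(\theta)=\eta$. There are more than $n/4$ unexposed rows $\theta'$, counting $\theta$ itself, for which neither $(\theta,\sigma(\theta'))$ nor $(\theta',\eta)$ has tested negative. Exchanging the values at $\theta$ and $\theta'$ gives a consistent permutation $\sigma'$. The map $(\sigma,\theta')\mapsto\sigma'$ is injective, because $\theta'$ is the preimage of $\eta$ under $\sigma'$. This proves (4).

*Tests ahead of the front.* Call $(\theta_i,\theta_{i+1})$ the *path pair* of stage $i$. The *front* $\phi$ is the first stage whose path pair is not exposed, or $N+1$ if there is none. The history determines $\phi$ and $\theta_\phi$, and $\phi$ never decreases.

If $\phi\le N$, then (4) shows that $\theta_{\phi+1}$ takes each value with conditional probability at most $4/n$. Applying an independent permutation preserves this bound. Therefore
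$$\Pr[\theta_i=\theta\mid\text{history}]\le4/n\qquad\text{for all }\theta\text{ and all }\phi<i\le N+1.\tag{5}$$

Call a test $(i,\theta,\eta)$ *early* if $i>\phi$ at the start of its batch. By (5), an early test shares a row or column with the path pair with probability at most $8/n$. It equals the path pair with probability at most $16/n^2$, by (4), (5) and the conditional independence of $\theta_i$ and $\sigma_i$.

*Counting exposed path pairs.* Let $X$ be the number of path pairs exposed after $R$ batches. At most $R$ of them are exposed in a batch that starts with the front at their stage. For each of the others, every test of its stage up to the time of exposure was early. There are at most $RM$ tests in all, and we bound these other pairs by the rule that exposes them.

- **(E1):** Their expected number is at most $16RM/n^2$.
- **(E2):** Each requires $n/8$ early tests in its row or column. Their expected number is at most $(8/n)(8RM/n)=64RM/n^2$.
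- **(E3):** Counting all pairs, (E1) exposes at most $4RM/n$ in expectation, by (4), and (E2) exposes at most $16RM/n$. The expected number of stages that trigger (E3) is therefore at most $(2/n)(20RM/n)=40RM/n^2$.

Hence $\mathbb E[X]\le R(1+120M/n^2)$.

If $X<N$, then (5), applied to the final history, shows that the algorithm identifies $\theta_{N+1}$ with conditional probability at most $4/n$. Markov's inequality gives $\Pr[X=N]\le\mathbb E[X]/N$, and the lemma follows. ∎
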